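\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\title{The Price of Dynamic Range in Power Adaptive Feedback Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\vr{\mathbf}
\def\half{\tfrac{1}{2}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ uses of a real additive channel with perfect feedback and common randomness, whose noise is chosen by an adversary that sees the past inputs and outputs. The mean transmit power may not exceed $G$ times the mean noise power plus $\delta$, and the noise power is only known to be at most $\Lambda\delta$. For $\Lambda\ge n$, $\log\Lambda=o(n)$ and error probability at most $1/n$, we show that the best scheme conveys $\frac n2\log(1+G)-(\frac12+o(1))\log\Lambda$ nats. In this regime every 6\,dB of dynamic range costs one bit, and the linear scheme of Lomnitz and Feder has asymptotically the smallest loss among all schemes. For exponential $\Lambda$ we find the capacity up to an absolute constant factor in the \textit{SNR}. A growing number of messages can be sent reliably if and only if $\Lambda^{1/n}=o(n)$.
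\end{abstract}

\section{Introduction}
A transmitter with perfect feedback over the real channel
\begin{equation}
y_i=x_i+s_i,\qquad i=1,\ldots,n
\end{equation}
learns the noise as it goes, and can adjust its power $P=\frac1n\|\vr x\|^2$ to the unknown noise power $N=\frac1n\|\vr s\|^2$. Lomnitz and Feder \cite{LF} showed that the Schalkwijk-Kailath scheme \cite{SK}, with shared random signs, does so automatically. It keeps $E[P]\le G\,E[N]+\delta$ and approaches the rate $\half\log(1+G)$, even when the noise depends on the past inputs and outputs. It does need a ceiling $N^*$ on the noise power. They observe that $N^*$ may grow exponentially, and argue that no scheme can do without it.

We ask how many bits this ceiling costs. By scaling, only the \emph{dynamic range} $\Lambda=N^*/\delta$ matters. In the linear scheme the final estimation error is proportional to the noise amplitude, so about $\half\log\Lambda$ nats are lost. This looks like a defect of linearity, since a nonlinear receiver could discard a huge noise sample. The natural converse, based on Gaussian noise of growing variance, accounts for only a fraction $G/(1+G)$ of the loss, which is almost nothing at low \textit{SNR}. Our main result is that for $\Lambda\ge n$ and $\log\Lambda=o(n)$ the whole loss is asymptotically unavoidable. For much larger $\Lambda$ linearity does hurt, and we give a nonlinear scheme which tolerates a super-exponential dynamic range.

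When the noise and transmit powers have fixed limits, the model is a Gaussian arbitrarily varying channel \cite{HN}\cite{CN}. Houri, Merhav and Sabag \cite{HMS} recently showed that with feedback, message-independent noise and power averaged over the messages, the Gaussian capacity is attained there without any randomness. For finite alphabets, Shayevitz and Feder \cite{SF} adapt the rate to an individual noise sequence. The dynamic range does not arise in these settings. As far as we know, the only earlier converse involving it is the qualitative argument of \cite{LF}.

Our converse borrows the available storage function of dissipative systems \cite{Willems}, the Student $t$ volatility recursion of Smith and Miller \cite{SM} and Shephard \cite{Shephard}, deconvolution kernels \cite{SC}, and the duality bound on mutual information (see \cite{LM}). The forms we need are derived below.

\section{Statement of the main results}\label{sec:statement}
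Logarithms are natural and all maps are Borel. The message $m$ is uniform on $\{1,\ldots,M\}$. The common randomness $D$ is independent of $m$ and takes values in any standard Borel space; private randomness can be included in it. A \emph{scheme} makes $X_i$ a function of $(m,D,Y_1^{i-1})$ and decodes from $(D,\vr Y)$. A \emph{policy} makes $S_i$ a function of $(W,X_1^{i-1},Y_1^{i-1})$, where $W$ is random and independent of $(m,D)$. The policy is \emph{admissible} if $N\le N^*$ almost surely.

Fix $G>0$. We require, for every admissible policy,
\begin{equation}\label{eq:req}
E[P]\le G\,E[N]+\delta,\qquad P_e\equiv\Pr(\hat m\ne m)\le\epsilon .
\end{equation}
Let $M^*(n,\Lambda,\epsilon)$ be the largest $M$ for which this is possible with $N^*/\delta=\Lambda$, and let $C=\half\log(1+G)$.

\begin{theorem}\label{thm:main}
For all $n$ and $\Lambda>0$,
\begin{equation}\label{eq:direct}
\log M^*(n,\Lambda,0)\ge nC-\half\log\big(1+(1+G)\Lambda\big).
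\end{equation}
Conversely, for every $\gamma>0$ there are $\rho_0>0$ and $n_0$, depending only on $G$ and $\gamma$, such that for $n\ge n_0$, $0\le\epsilon\le\half$ and $n\le\Lambda\le e^{2n\rho_0}$,
\begin{equation}\label{eq:converse}
(1-\epsilon)\log M^*(n,\Lambda,\epsilon)\le nC-(\half-\gamma)\log\Lambda .
\end{equation}
In particular, if $\Lambda\ge n$, $\log\Lambda=o(n)$ and $0\le\epsilon\le1/n$, then
\begin{equation}\label{eq:law}
\log M^*(n,\Lambda,\epsilon)=nC-\big(\half+o(1)\big)\log\Lambda .
\end{equation}
\end{theorem}

Eq.~(\ref{eq:direct}) is attained by the scheme of \cite{LF}; the new part is the converse. For example, $\delta=N^*/n$ costs asymptotically $\half\log n$ nats at every \textit{SNR}.

For $\rho>0$, let $C(\rho)$ be the supremum of the rates $R$ such that, for every $\epsilon>0$, $\log M^*(n,e^{2n\rho},\epsilon)\ge nR$ for all large $n$.

\begin{theorem}\label{thm:large}
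For fixed $G$, $C(\rho)=C-\rho+o(\rho)$ as $\rho\to0$. For all $G,\rho>0$, with $g=Ge^{-2\rho}$,
\begin{equation}\label{eq:sandwich}
\half\log\left(1+\frac{g}{100}\right)\le C(\rho)\le\half\log(1+g).
\end{equation}
Furthermore, given $G$ and a sequence $\Lambda_n$, schemes with $M\to\infty$ and $\epsilon\to0$ exist if and only if $\Lambda_n^{1/n}=o(n)$.
\end{theorem}

Thus the rate $C-\rho$ of the linear scheme is tangent to $C(\rho)$ at zero, but $C(\rho)$ remains positive after this line reaches zero.

From now on we scale the signals so that $n\delta=1$. The power requirement and admissibility then read
\begin{equation}\label{eq:norm}
E\|\vr X\|^2\le G\,E\|\vr S\|^2+1,\qquad \|\vr S\|^2\le\Lambda .
\end{equation}
We write $\alpha=(1+G)^{-1/2}=e^{-C}$, and $Z$ denotes a standard Gaussian variable.

\section{Presentation and analysis of the schemes}
\subsection{The linear scheme}\label{sec:linear}
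We recall the scheme of \cite{LF} in order to track $\Lambda$. The message is one of $M$ equally spaced points $\theta$, the extreme ones being $\pm\sqrt{1-\alpha^2}$. With i.i.d.\ uniform signs $D_i$ and $U_0=\theta$, the transmitter sends $X_i=D_iU_{i-1}$ and updates
\begin{align*}
U_i&=\alpha^{-1}\big(U_{i-1}-(1-\alpha^2)D_iY_i\big)\\
&=\alpha(U_{i-1}-GD_iS_i).
\end{align*}
Since $D_i$ is independent of $(U_{i-1},S_i)$,
\[
(1+G)E[U_i^2]=E[U_{i-1}^2]+G^2E[S_i^2].
\]
Summing over $i$ and using $(1+G)\theta^2\le G$ gives the power requirement.

By Cauchy-Schwarz $U_i^2\le U_{i-1}^2+GS_i^2$, so
\[
U_n^2\le(1-\alpha^2)\big(1+(1+G)\Lambda\big).
\]
The receiver can compute $\theta-\alpha^nU_n$ from $(D,\vr Y)$. Rounding it to the nearest message point is error free whenever $M-1<\alpha^{-n}(1+(1+G)\Lambda)^{-1/2}$. This proves eq.~(\ref{eq:direct}).

\subsection{A nonlinear scheme}\label{sec:nonlinear}
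Here the common randomness is a codebook of i.i.d.\ standard Gaussian variables $\xi_i(k)$, $1\le k\le M$. The transmitter sends
\begin{equation}\label{eq:greedy}
X_i=\sqrt{P_i}\,\xi_i(m),\quad P_1=\tfrac1n,\quad P_{i+1}=GS_i^2+\tfrac1n .
\end{equation}
The power requirement holds because $\xi_i(m)$ is independent of $P_i$.

Let $J=3\,\Gamma(1/4)^4/(4\pi^2)=13.13\ldots$, so that $2e^2J<195$, and set
\[
g_n=G(1+nG\Lambda)^{-1/n},\qquad \lambda=\min(1,g_n/195).
\]
Let $F(u)=\lambda\int_0^u\log^+\frac1{2\lambda t^2}\,dt$, which satisfies $|F|\le\sqrt{2\lambda}$, and define
\[
d(\xi,u)=\xi F(u)-\half F(u)^2+\lambda\log\frac{1+(u-\xi)^{-2}}{J}.
\]
For each candidate $k$, the receiver computes powers $P_i(k)$ from eq.~(\ref{eq:greedy}) using the implied noise $Y_i-\sqrt{P_i(k)}\,\xi_i(k)$. It selects the $k$ with the largest score
\[
L(k)=\frac1{1+4\lambda}\sum_{i=1}^n d\Big(\xi_i(k),\,Y_i/\sqrt{P_i(k)}\Big).
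\]

\subsection{Error analysis}\label{sec:error}
We begin with the wrong messages. For fixed $u$ we have $E[e^{ZF(u)-F(u)^2/2}]=1$. The mean $E[(1+(u-Z)^{-2})^{1/4}]$ is a convolution of symmetric decreasing functions, so it is largest at $u=0$. By Jensen's inequality with weight $|Z|^{-1/2}$, and since $E|Z|^{3/2}=\half E|Z|^{-1/2}$, its value there is
\[
E\big[|Z|^{-1/2}(1+Z^2)^{1/4}\big]\le(\tfrac32)^{1/4}E|Z|^{-1/2}=J^{1/4}.
\]
H\"older's inequality now gives $E[e^{d(Z,u)/(1+4\lambda)}]\le1$. For $k\ne m$ the codeword $\xi(k)$ is independent of $\vr Y$, and $P_i(k)$ involves only its first $i-1$ entries. Hence $E[e^{L(k)}]\le1$.

For the true message the $i$th term is $d(\xi_i,\xi_i+t_i)$, where $\xi_i=\xi_i(m)$ and $t_i=S_i/\sqrt{P_i}$ is determined by $(W,\xi_1^{i-1})$. If some $t_i=0$ then $L(m)=+\infty$. Gaussian integration by parts and Jensen's inequality give
\[
E[ZF(Z+t)]=E[F'(Z+t)]\ge\lambda\log\frac1{2\lambda(1+t^2)} .
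\]
Since $F^2/2\le\lambda$, the conditional mean of the $i$th term is at least $-\lambda\log(2eJ\lambda t_i^2)$. These bounds telescope. Indeed $t_i^2\le P_{i+1}/(GP_i)$, so
\[
\prod_{i=1}^n t_i^2\le G^{-n}\frac{P_{n+1}}{P_1}\le g_n^{-n},
\]
and the conditional means always add up to at least $n\lambda\log\frac{g_n}{2eJ\lambda}\ge n\lambda$.

Given $t_i$, only $\xi_iF-F^2/2$ is random, and its variance is at most $(\sqrt{2\lambda}+\lambda)^2\le6\lambda$. Chebyshev's inequality for the resulting martingale, and the union bound, give for any $u>0$
\[
P_e\le\frac{6n\lambda}{u^2}+M\exp\Big(u-\frac{n\lambda}{1+4\lambda}\Big).
\]
Taking $u=(n\lambda)^{2/3}$, we see that whenever $n\lambda\to\infty$ the error vanishes with
\begin{equation}\label{eq:nonlinear}
\log M=(1-o(1))\frac{n\lambda}{1+4\lambda}.
\end{equation}

If $\Lambda^{1/n}=o(n)$ then $n\lambda\to\infty$, which proves the direct half of the last claim of Theorem~\ref{thm:large}. If $\Lambda=e^{2n\rho}$ then $g_n\to g$. For $g\le5/4$, eq.~(\ref{eq:nonlinear}) gives $C(\rho)\ge g/(195+4g)\ge g/200$. For $g>5/4$, eq.~(\ref{eq:direct}) gives $C(\rho)\ge C-\rho\ge\half\log g$. In both cases the lower bound in eq.~(\ref{eq:sandwich}) follows.

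\section{Presentation and analysis of the noise policies}
Fix a scheme satisfying eq.~(\ref{eq:req}). In order to use unbounded noise, we modify it so that $X_i=0$ whenever $\sum_{j<i}S_j^2>\Lambda$. Under \emph{every} policy the modified scheme satisfies
\begin{equation}\label{eq:all}
\begin{gathered}
E\|\vr X\|^2\le G\,E\|\vr S\|^2+1,\\
P_e\le\epsilon+\Pr(\|\vr S\|^2>\Lambda).
\end{gathered}
\end{equation}
To see this, compare it with the original scheme under the admissible policy which replaces the first offending noise sample, and all later ones, by zero. The inputs agree up to and including that time, and afterwards the modified scheme is silent. We work with the modified scheme below. By Fano's inequality,
\begin{equation}\label{eq:fano}
(1-P_e)\log M\le I(m;\vr Y|D)+\log2 .
\end{equation}

\subsection{Growing Gaussian noise}\label{sec:gaussian}
We first make the argument of \cite{LF} quantitative. Suppose $\beta\equiv(G\Lambda/n^2)^{1/n}\ge1$, and let the $S_i$ be independent zero mean Gaussians of variance $\sigma_i^2=\beta^i/G$. Then $E\|\vr S\|^2\le\Lambda/n$, so $P_e\le\epsilon+1/n$.

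Applying eq.~(\ref{eq:all}) to this noise, switched off from time $i$ on, gives $\sum_{j\le i}E[X_j^2]\le\sum_{j\le i}\beta^{j-1}$ for each $i$. Summation by parts with the nonincreasing weights $\sigma_j^{-2}$ yields $\sum_jE[X_j^2]/\sigma_j^2\le nG/\beta$. Since $I(m;\vr Y|D)\le\sum_j\half\log(1+E[X_j^2]/\sigma_j^2)$, concavity gives
\begin{equation}\label{eq:easy}
\Big(1-\epsilon-\frac1n\Big)\log M\le\frac n2\log\Big(1+\frac G\beta\Big)+\log2 .
\end{equation}
This proves the upper bound in eq.~(\ref{eq:sandwich}). For $\epsilon\to0$ it also shows that $M$ is bounded along any subsequence on which $\Lambda^{1/n}/n$ stays away from zero. The first claim of Theorem~\ref{thm:large} follows from Theorem~\ref{thm:main}, so it remains to prove eq.~(\ref{eq:converse}).

\subsection{The energy reserve}
Let $H_i=(X_1^i,S_1^i)$ and $V_i=\alpha Y_i$. Because eq.~(\ref{eq:all}) holds for all policies, the transmitter behaves as if it had a nonnegative energy reserve, which the adversary can compute.

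\begin{lemma}\label{lem:reserve}
There are functions $b_i=b_i(H_i)\in[0,\infty]$, with $b_0\le1$, such that under any policy in which each $S_i$ has a finite second moment and a symmetric conditional density given $H_{i-1}$,
\begin{equation}\label{eq:reserve}
E\big[V_i^2+b_i\,\big|\,H_{i-1},|S_i|\big]\le S_i^2+b_{i-1}.
\end{equation}
\end{lemma}
\begin{proof}
The conditional law of $(m,D)$ given $(W,H_i)$ is obtained from that given $(W,H_{i-1})$ by conditioning on $X_i$ alone. By induction, $X_i$ given $(W,H_{i-1})$ has a law $\pi_i(\cdot|H_{i-1})$ which can be chosen independently of the policy. In particular $X_i$ and $S_i$ are independent given $H_{i-1}$.

For an integer $K\ge1$ let $B_n^K=0$ and
\begin{multline*}
B_{i-1}^K(h)=\esssup_{|s|\le K}\int\Big[\min(x^2,K)-Gs^2\\
+B_i^K(h,x,s)\Big]\pi_i(dx|h),
\end{multline*}
where the essential supremum refers to Lebesgue measure. These functions are bounded, Borel and nondecreasing in $K$. Taking $s$ near zero shows that they are nonnegative.

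Consider the policy which draws each $S_i$ uniformly from the points that come within $\zeta>0$ of the essential supremum. It attains $E[\|\vr X\|^2-G\|\vr S\|^2]\ge B_0^K-n\zeta$. Hence $B_0^K\le1$ by eq.~(\ref{eq:all}).

Let $B_i=\lim_KB_i^K$. By monotone convergence, for every $h$ and almost every $s$,
\[
\int\big[x^2+B_i(h,x,s)\big]\pi_i(dx|h)\le Gs^2+B_{i-1}(h).
\]
Under a policy as in the lemma, $X_i^2$ and $B_i$ are therefore integrable, and $E[X_iS_i\,|\,H_{i-1},|S_i|]=0$ by symmetry. Adding $S_i^2$ to both sides and dividing by $1+G$ gives eq.~(\ref{eq:reserve}) with $b_i=\alpha^2B_i$.
\end{proof}

The following picture motivates the next steps. Against Gaussian noise of variance $\sigma^2$, a reserve $b$ is worth about $b/(2\sigma^2)$ nats. Raising $\sigma$ devalues the reserve, at a cost of $b/\sigma^2$ nats per unit of $\log\sigma$. The linear scheme holds $b\approx\sigma^2$ on average, whereas paying for the next symbol requires only $b\approx\sigma^2G/(1+G)$. A scheme might try to manage with the smaller reserve by gambling with it, since eq.~(\ref{eq:reserve}) constrains only a conditional mean. We use Student $t$ noise to penalize gambling, and a signed test function to decide when to raise the noise level.

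\subsection{A test function}
Fix $\eta\in(0,1)$.

\begin{lemma}\label{lem:test}
There are $\omega\in(0,\alpha^2)$ and a real Schwartz function $\phi$ such that
\begin{equation}\label{eq:positive}
E[\phi(u+\sigma Z)]>0\quad\text{for all }u\in\mathbb R,\ \sigma^2>\omega,
\end{equation}
and such that $\psi(v)=(1-v^2)\phi(v)+\alpha^2\phi''(v)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\equiv\half E[\psi(Z)-\eta\phi(Z)]>0 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\omega\in(0,\alpha^2)$ with $(1-\alpha^2)/(1-\omega)>\eta$. Let $h\not\equiv0$ be a real function whose Fourier transform is smooth and compactly supported. Let $f(u)=h(u/\zeta)^2$ with $\zeta>0$, and define $\phi$ by $\hat\phi(t)=\hat f(t)e^{\omega t^2/2}$. Then $\phi$ is a real Schwartz function and $E[\phi(u+\sqrt\omega Z)]=f(u)\ge0$. Further Gaussian smoothing gives eq.~(\ref{eq:positive}).

Let $U\sim\mathcal N(0,1-\omega)$. Then $E[\phi(Z)]=E[f(U)]>0$. Using $E[(Z^2-1)\phi(Z)]=E[\phi''(Z)]$,
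\begin{align*}
E[\psi(Z)]&=-(1-\alpha^2)E[f''(U)]\\
&=\frac{1-\alpha^2}{1-\omega}\,E\Big[f(U)\Big(1-\frac{U^2}{1-\omega}\Big)\Big].
\end{align*}
Since $E[U^2f(U)]/E[f(U)]=O(\zeta^2)$, eq.~(\ref{eq:kappa}) holds for small $\zeta$.
\end{proof}

\subsection{Analysis of one channel use}
For an integer $\nu>4$, let $T=Z\sqrt{\nu/\chi^2_\nu}$ be a Student variable with $\nu$ degrees of freedom. For $b\ge0$ the density of $\sqrt{1+b/\nu}\,T$ is
\[
p_b(s)=c_\nu(\nu+b)^{\nu/2}(\nu+b+s^2)^{-(\nu+1)/2},
\]
where $c_\nu$ depends only on $\nu$. Set $\mu=\nu^{-3/2}$ and
\begin{align*}
w(b)&=\frac\nu2\log\Big(1+\frac b\nu\Big),\\
A(v)&=\frac{\nu+v^2}{\nu+1}\,e^{\mu\phi(v)},\\
q(v)&=p_0(v)\,e^{\mu(\kappa-\psi(v))/2}.
\end{align*}
Here $w$ is the value of the reserve, $A$ is the factor by which the noise level will be updated, and $q$ is a reference density for the output.

\begin{lemma}\label{lem:step}
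The following hold for all sufficiently large $\nu$.

(a) $\int q<1$ and $\int qA^{\eta/2}\le1$.

(b) Let $b\ge0$, let $S\sim p_b$, let $X$ be independent of $S$, and put $V=\alpha(X+S)$. If a random variable $b'\ge0$ satisfies $E[V^2+b'\,|\,|S|]\le S^2+b$, then
\begin{equation}\label{eq:step}
E\left[\log\frac{p_b(S)}{q(V)}+w\Big(\frac{b'}{A(V)}\Big)\right]\le w(b).
\end{equation}
\end{lemma}
\begin{proof}
All asymptotic notation refers to $\nu\to\infty$, uniformly in $b$, $X$ and $b'$. Note that $\nu\mu^2=\nu^{-2}=o(\mu)$.

(a) Let $R=(\nu+T^2)/(\nu+1)$. Since $E[T^2]=\nu/(\nu-2)$, Jensen's inequality gives $E[R^{\eta/2}]\le1+O(\nu^{-2})$. Also $R^{\eta/2}\to1$ in $L^1$, and $T\to Z$ in distribution. Therefore
\begin{align*}
\int qA^{\eta/2}&=E\big[R^{\eta/2}e^{\mu(\kappa-\psi(T)+\eta\phi(T))/2}\big]\\
&\le1-\mu\kappa/2+o(\mu).
\end{align*}
The same bound holds for $\int q$, because $E[\psi(Z)]>2\kappa$.

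(b) \emph{Step 1: a pointwise bound.} Define
\begin{gather*}
t=\frac{b'}{\nu+V^2},\qquad z=\frac t{1+t},\\
\Xi=\frac{\nu+V^2+b'}{\nu+S^2+b},\qquad z_0=\frac{b+S^2-V^2}{\nu+S^2+b}.
\end{gather*}
The hypothesis gives $E[\Xi]\le1$. From the formula for $p_b$,
\[
\log\frac{p_b(S)}{p_0(V)}=w(b)+\frac{\nu+1}2\big[\log\Xi-\log(1+t)\big].
\]
By Bernoulli's inequality $1+\frac{\nu+1}\nu x\le(1+x)^{(\nu+1)/\nu}$,
\begin{align*}
w\Big(\frac{b'}{A(V)}\Big)&\le\frac{\nu+1}2\log\big(1+te^{-\mu\phi(V)}\big)\\
&\le\frac{\nu+1}2\big[\log(1+t)-\mu z\phi(V)+O(\mu^2)\big].
\end{align*}
The second line uses $1+te^{-x}=(1+t)(1+z(e^{-x}-1))$ and the boundedness of $\phi$. Adding the two displays,
\begin{multline}\label{eq:pointwise}
\log\frac{p_b(S)}{p_0(V)}+w\Big(\frac{b'}{A(V)}\Big)-w(b)\\
\le\frac{\nu+1}2\big[\log\Xi-\mu z\phi(V)\big]+o(\mu).
\end{multline}

\emph{Step 2: eliminating $b'$.} Let $\Delta=\min(1,|\Xi-1|)$, so that $\log\Xi\le\Xi-1-\Delta^2/4$. Since $1-z_0=\Xi(1-z)$, we have $|z-z_0|\le|\Xi-1|$. Moreover $1-z$ and $1-z_0$ both lie in $[0,1+V^2]$. Hence $|z-z_0|\le(1+V^2)\Delta$. With $K=\sup_v(1+v^2)|\phi(v)|$ and $K\mu\Delta-\Delta^2/4\le K^2\mu^2$, we get
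\[
\log\Xi-\mu z\phi(V)\le\Xi-1-\mu z_0\phi(V)+K^2\mu^2 .
\]
Substitute this into eq.~(\ref{eq:pointwise}), take expectations, and pass from $p_0$ to $q$. The left side of eq.~(\ref{eq:step}) is then at most
\[
w(b)-\frac\mu2\Big(\kappa+E\big[(\nu+1)z_0\phi(V)-\psi(V)\big]\Big)+o(\mu).
\]
Since $\kappa>0$ and $X$ is independent of $S$, it suffices to show, uniformly in $b$ and in a constant input $X=x$, that
\begin{equation}\label{eq:claim}
E\big[(\nu+1)z_0\phi(V)-\psi(V)\big]\ge-o(1).
\end{equation}

\emph{Step 3: proof of eq.~(\ref{eq:claim}).} Let $r=1+b/\nu$, so that $S=\sqrt r\,T$ and $\nu+S^2+b=r(\nu+T^2)$. The function $\frac{\nu+1}{\nu+u^2}p_0(u)$ is the density of $\tilde T=Z\sqrt{\nu/\chi^2_{\nu+2}}$. With $\tilde V=\alpha(x+\sqrt r\,\tilde T)$, the left side of eq.~(\ref{eq:claim}) therefore equals $J_1+J_2$, where
\begin{align*}
J_1&=\nu(1-1/r)\,E[\phi(\tilde V)],\\
J_2&=E\big[(\tilde T^2-\tilde V^2/r)\phi(\tilde V)\big]-E[\psi(V)].
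\end{align*}
Given $\chi^2_{\nu+2}$, the variable $\tilde V$ is Gaussian with variance at least $\alpha^2\nu/\chi^2_{\nu+2}$. This exceeds $\omega$ except with probability exponentially small in $\nu$. So eq.~(\ref{eq:positive}) gives $J_1\ge-o(1)$ uniformly.

As for $J_2$, the functions $\phi$, $v^2\phi$ and $\psi$ are continuous and vanish at infinity, and the variables $\tilde T^2$ are uniformly integrable. In particular $J_2$ is bounded.

If eq.~(\ref{eq:claim}) failed, it would fail along a sequence with $\nu\to\infty$, $x\to x_\infty\in[-\infty,\infty]$ and $r\to r_\infty\in[1,\infty]$. There are three cases.
\begin{itemize}
\item If $x_\infty$ or $r_\infty$ is infinite, then $|V|$ and $|\tilde V|$ tend to infinity in probability, since $T$ and $\tilde T$ are tight and have uniformly bounded densities. Hence $J_2\to0$.
\item If both are finite and $r_\infty>1$, then $E[\phi(\tilde V)]$ has a positive limit by eq.~(\ref{eq:positive}). Hence $J_1\to\infty$.
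\item If $x_\infty$ is finite and $r_\infty=1$, put $V_\infty=\alpha(x_\infty+Z)$. Then
\[
J_2\to E\big[(Z^2-1)\phi(V_\infty)-\alpha^2\phi''(V_\infty)\big]=0
\]
by Gaussian integration by parts.
\end{itemize}
In each case $\liminf(J_1+J_2)\ge0$, a contradiction.
\end{proof}

\subsection{The adaptive noise policy}
Fix $\nu>4$ for which Lemma~\ref{lem:step} holds, and let $c=-\log\int q>0$. For $n\le\Lambda\le e^{cn}$ set
\begin{equation}\label{eq:params}
\ell=\Big\lceil\frac{\log\Lambda}c\Big\rceil,\qquad k=n-\ell,\qquad \Omega=\frac{\Lambda^{1-4/\nu}}{2\ell^2}.
\end{equation}
Then $k\ge0$, and $1\le\Omega\le\Lambda$ for large $n$. Define $a_k=1$ and, for $i>k$,
\[
a_i=a_{i-1}A\big(V_i/\sqrt{a_{i-1}}\big).
\]
The $a_i$ depend on the outputs only. Let $r_i=a_i+b_i/\nu$, and let $\tau$ be the first $i\in\{k,\ldots,n\}$ with $r_i\ge\Omega$, or $\tau=n$ if there is none. With independent copies $Z_i$ of $Z$ and $T_i$ of $T$, the policy is
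\begin{equation}\label{eq:policy}
S_i=\begin{cases}
Z_i/2,& i\le k,\\
\sqrt{r_{i-1}}\,T_i,& k<i\le\tau,\\
\sqrt{\ell\Omega}\,Z_i,& i>\tau .
\end{cases}
\end{equation}
In the middle phase $r_{i-1}<\Omega$, so the noise has finite second moments and Lemma~\ref{lem:reserve} applies. In particular $V_i^2$ and $b_i$ are integrable. Each $a_i$ is bounded below by a positive constant, so the logarithms in the telescoping sums below are integrable as well.

\subsection{Power analysis}
By Chebyshev's inequality, the energy of the first phase exceeds $n/2\le\Lambda/2$ with probability at most $2/n$. Both $\Pr(T^2>u)$ and $\Pr(Z^2>u)$ are $O(u^{-\nu/2})$. So, except with probability $O(\ell/n^2)$, all $T_i^2$ and $Z_i^2$ with $i>k$ are at most $n^{4/\nu}$. The last $\ell$ samples then have energy at most $\ell^2\Omega n^{4/\nu}\le\Lambda/2$. By eq.~(\ref{eq:all}),
\begin{equation}\label{eq:pe}
P_e\le\epsilon+O(1/n).
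\end{equation}

\subsection{Information analysis}
Let $f_i$ be the conditional density of $S_i$ given $H_{i-1}$. Given $(m,D)$, the vector $\vr V$ has density $\alpha^{-n}\prod_if_i(S_i)$. Hence for any positive function $Q$ on $\mathbb R^n$ with $\int Q\le1$,
\begin{equation}\label{eq:dual}
I(m;\vr Y|D)\le nC+E\left[\log\frac{\prod_if_i(S_i)}{Q(\vr V)}\right].
\end{equation}
The time $\tau$ need not be a function of the outputs, so we mix over its values. Write $\varphi_{\sigma^2}$ for the $\mathcal N(0,\sigma^2)$ density, and for $k\le j\le n$ let
\[
Q_j(\vr v)=\prod_{i\le k}\varphi_{1/4}(v_i)\prod_{k<i\le j}\frac{q(v_i/\sqrt{a_{i-1}})}{\sqrt{a_{i-1}}}\prod_{i>j}\varphi_{\ell\Omega}(v_i).
\]
Integrating from the last coordinate to the first, Lemma~\ref{lem:step}(a) gives $\int a_j^{\eta/2}Q_j\le1$ and $\int e^{c\ell}Q_n=1$. We may thus take
\[
Q=\frac1{\ell+2}\Big(e^{c\ell}Q_n+\sum_{j=k}^na_j^{\eta/2}Q_j\Big).
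\]
For every realization,
\begin{equation}\label{eq:mix}
\log\frac{Q_\tau(\vr V)}{Q(\vr V)}\le\log(\ell+2)-\frac\eta2\log\Omega+w\Big(\frac{b_\tau}{a_\tau}\Big).
\end{equation}
Indeed, if $r_\tau\ge\Omega$, keep the term $j=\tau$ of $Q$ and use $w(b_\tau/a_\tau)=\frac\nu2\log\frac{r_\tau}{a_\tau}\ge\frac\eta2\log\frac{r_\tau}{a_\tau}$. Otherwise $\tau=n$; keep the first term of $Q$ and use $c\ell\ge\log\Omega$ and $w\ge0$.

We now bound the mean of $\log(\prod_if_i(S_i)/Q_\tau(\vr V))$, one phase at a time. A Gaussian step of variance $\sigma^2$ contributes $(V_i^2-S_i^2)/(2\sigma^2)$. By eq.~(\ref{eq:reserve}), its conditional mean given $H_{i-1}$ is at most that of $(b_{i-1}-b_i)/(2\sigma^2)$. Since $\tau$ is a stopping time, the first phase contributes at most $2(b_0-E[b_k])$, and the last at most $E[b_\tau]/(2\ell\Omega)$.

In the middle phase apply Lemma~\ref{lem:step}(b) conditionally on $H_{i-1}$, with the signals divided by $\sqrt{a_{i-1}}$ and the reserves by $a_{i-1}$. Its hypothesis is eq.~(\ref{eq:reserve}). The bounds telescope, so this phase contributes at most
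\[
E[w(b_k)]-E[w(b_\tau/a_\tau)].
\]
The second term cancels the last term of eq.~(\ref{eq:mix}).

Finally $w(b_k)\le b_k/2$, and eq.~(\ref{eq:reserve}) with $E[T^2]\le2$ gives $E[b_\tau]\le E[b_k]+2\ell\Omega$. The remaining terms thus add up to at most
\[
2b_0-2E[b_k]+\half E[b_k]+\half E[b_k]+1\le3 .
\]
We conclude that
\begin{equation}\label{eq:info}
I(m;\vr Y|D)\le nC-\frac\eta2\log\Omega+\log(\ell+2)+3 .
\end{equation}

\subsection{Setting the parameters}
For $\epsilon\le\half$, eqs.~(\ref{eq:fano}), (\ref{eq:pe}) and (\ref{eq:info}) first give $\log M=O(n)$. The $O(1/n)$ term in eq.~(\ref{eq:pe}) therefore costs only $O(1)$ nats. Substituting eq.~(\ref{eq:params}),
\begin{multline*}
(1-\epsilon)\log M\le nC-\frac\eta2\Big(1-\frac4\nu\Big)\log\Lambda\\
+O(\log\log\Lambda),
\end{multline*}
with a constant depending only on $G$, $\eta$ and $\nu$. Given $\gamma$, choose $\eta$ close to $1$ and then $\nu$ large, so that $\frac\eta2(1-\frac4\nu)>\half-\gamma$, and let $\rho_0=c/2$. Since $\Lambda\ge n$, eq.~(\ref{eq:converse}) holds for all large $n$. When $\epsilon\le1/n$ we have $\epsilon\log M=O(1)$, which gives eq.~(\ref{eq:law}). This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:large}.

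\section{Discussion}
The two schemes differ in how fast they spend the energy which the noise allows them. The linear scheme spreads the allowance $GS_i^2$ over later symbols, with geometric weights and a mean delay of $(1+G)/G$. The scheme of eq.~(\ref{eq:greedy}) spends it on the next symbol. The Gaussian bound, eq.~(\ref{eq:easy}), charges only for a delay of one symbol, and its slope at $\rho=0$ is accordingly $-G/(1+G)$. Theorem~\ref{thm:main} shows that near capacity faster spending gains nothing to first order. Theorem~\ref{thm:large} shows that for large $\rho$ it makes the difference between zero and positive rate.

In \cite{LF} the ceiling is imposed on $E[N]$ rather than on $N$. That class of policies is larger, so our converse bounds hold for it too. Both schemes satisfy the power inequality under all policies, and by Markov's inequality, designing them for the range $n\Lambda$ handles the larger class with an added error of $1/n$. Theorem~\ref{thm:large} therefore holds unchanged in that formulation. Both schemes also meet their guarantees for each message separately, while the converses use only averages over the messages.

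Some lower bound on $\Lambda$ is needed in eq.~(\ref{eq:law}). Half of the allowance $\delta$ can be used to raise $G$ by $1/(2\Lambda)$. For $1\le\Lambda=o(n/\log n)$, eq.~(\ref{eq:direct}) with this larger gain gives $\log M^*>nC$ for large $n$.

Two questions are left open. The first is the exact value of $C(\rho)$ for $\rho>0$; the constant $100$ in eq.~(\ref{eq:sandwich}) was not optimized. The second concerns noise sequences which are fixed in advance. The policy of eq.~(\ref{eq:policy}) uses the past inputs and outputs, as the model of \cite{LF} permits. For fixed sequences the schemes and eq.~(\ref{eq:easy}) still apply, and so do eq.~(\ref{eq:sandwich}) and the criterion $\Lambda^{1/n}=o(n)$. For small $\rho$, however, our bounds place the price of 6\,dB in that model only between $G/(1+G)$ bits and one bit.

\end{document}
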